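# The Error Curve of $k$-Additive Fits from the Minimal Budget On

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate methods approximate Shapley values by fitting a $k$-additive game with $Q$ parameters to $T$ random coalitions. Their known guarantees require $T$ to be of order $Q\log Q$, and they do not determine which $k$ is best. We analyze the fit from $T=Q$ on, for every fixed $k\ge2$. Coalitions are drawn uniformly, either from the power set or among those of one size proportional to the number of players.

At $T=Q$, the smallest singular value of the design matrix has the same limit law as that of a Gaussian matrix. For coalitions of one size and for every game, the error of the estimated player effects is asymptotically proportional to $\sigma_k^2/(T-Q)$, where $\sigma_k$ is the distance of the game from $k$-additivity. The constant is explicit, and the law holds as soon as $T-Q\to\infty$, however slowly. No estimator using the same coalitions has a better constant. Combining several sizes gives a Shapley value estimator with an explicit error curve and identifies the budget at which a larger $k$ pays off.

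## 1 Introduction

The Shapley value (Shapley 1953) is a standard way to attribute the behavior of a model to its features or training data. It depends on all $2^n$ coalitions of $n$ players, so it is usually estimated from a sample. A successful strategy is to fit a simple surrogate game to the sample and report the Shapley values of the surrogate.

Pelegrina, Kolpaczki, and Hüllermeier (2025) use $k$-additive surrogates, which have $Q\approx n^k/k!$ parameters. Their experiments show a trade-off: a larger $k$ represents the game better, but its error curve starts at a larger budget. They prove exactness for $k\le3$ when all coalitions are observed. They leave open what happens during sampling, and they suggest an elbow heuristic for choosing $k$.

Both questions concern budgets comparable to $Q$, because that is where the curves start and cross. Such budgets are hard to analyze. The sampled Gram matrix is far from its expectation, and each row of the design has about $n^k/k!$ entries but at most $n$ random bits. Even its invertibility at $T=Q$ was proved only recently (Luh 2026).

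**Contribution.** We show that the fit nevertheless behaves like a regression on independent Gaussian covariates.

- At $T=Q$, the smallest singular value of the design is of order $Q^{-1/2}$ and follows Edelman's law (Theorem 4.2).
- Whenever $T-Q\to\infty$, the inverse Gram matrix has average value $(1+o(1))/(T-Q)$ on any prescribed subspace of growing dimension (Theorem 4.3).
- On coalitions of one size, we obtain the asymptotically exact error for every game and a matching lower bound (Theorem 4.4). The value function need not be bounded, random, or close to $k$-additive.
- We derive the error curve of a stratified Shapley value estimator (Corollary 4.5) and the budgets at which the curves of consecutive degrees cross (Section 5).

## 2 Related Work

*KernelSHAP* (Lundberg and Lee 2017) fits an additive surrogate, and Musco and Witter (2025) give guarantees for a variant based on leverage scores. With *PolySHAP*, Fumagalli, Witter, and Musco (2026) prove consistency for all $k$ and obtain a fit within a factor $1+\varepsilon$ of the optimal loss from $O(Q\log Q+Q/\varepsilon)$ samples. Fumagalli et al. (2026) remove the even part of the surrogate. Stratification by size is used by Kolpaczki et al. (2024), among others. Hu and Wang (2023) and Uribarri and Matakos (2026) use a few sizes to compute exact values for games of bounded order.

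On the matrix side, Baldi and Vershynin (2019) asked how many random Boolean tensor powers are linearly independent. Luh (2026) proves that the full dimension is reached for every fixed degree. Quantitative results have concerned rectangular matrices or the bulk of the spectrum. They include conditioning bounds for fewer tensors than dimensions (Vershynin 2020), the Marchenko–Pastur law (Bryson, Vershynin, and Zhao 2021), and the risk of kernel ridge regression at budgets proportional to $n^k$ (Misiakiewicz 2022). Weinberger (2026) and Biau (2026) study least squares on the cube and on sets of fixed size. To our knowledge, neither the order of the smallest singular value at $T=Q$ nor the error for slowly growing $T-Q$ was known.

For matrices with independent entries, the limit law of the smallest singular value is due to Edelman (1988) in the Gaussian case and to Tao and Vu (2010) in general. We use the subsampling step of Tao and Vu. We also use the observation of Ghorbani et al. (2021) that high-degree components act like independent noise.

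## 3 The Shapley Value and $k$-Additivity

### 3.1 Cooperative Games and the Shapley Value

A game on $N=\{1,\dots,n\}$ is a function $\nu:\mathcal P(N)\to\mathbb R$. Every game is a unique linear combination of the unanimity games $u_S(A)=\mathbf 1\{S\subseteq A\}$. The Shapley value $\phi\in\mathbb R^n$ is the linear function of the game with $\phi(u_\emptyset)=0$ and $\phi(u_S)=\mathbf 1_S/|S|$ otherwise. The mean squared error (MSE) of an estimate is $\frac1n\mathbb E\|\hat\phi-\phi\|^2$.

### 3.2 Strata and $k$-Additivity

A game is *$k$-additive* if it involves only $u_S$ with $|S|\le k$. Equivalently, its Shapley interactions of order above $k$ vanish (Grabisch 1997).

For $0<\ell<n$, give the *stratum* $\mathcal S_\ell=\{A:|A|=\ell\}$ the uniform distribution. Let $\sigma_{k,\ell}$ be the $L^2(\mathcal S_\ell)$ distance from $\nu$ to the $k$-additive games.

The best additive approximation of $\nu$ on $\mathcal S_\ell$ can be written uniquely as a constant plus $\sum_{i\in A}\beta_{\ell,i}$ with $\sum_i\beta_{\ell,i}=0$. We call $\beta_\ell\in\mathbb R^n$ the *slope* of $\nu$ on the stratum. This approximation has variance $v_\ell\|\beta_\ell\|^2$, where
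$$v_\ell=\frac{\ell(n-\ell)}{n(n-1)}.$$

The next lemma restates a known formula for differences of Shapley values (see Jia et al. 2019).

**Lemma 3.1.** *For every game,*
$$\phi=\frac{\nu(N)-\nu(\emptyset)}{n}\mathbf 1+\frac1{n-1}\sum_{\ell=1}^{n-1}\beta_\ell .$$
*If $\nu$ is $m$-additive, then $\beta_\ell$ is a polynomial in $\ell$ of degree less than $m$.*

All proofs are in Appendix A.

## 4 Stratified $k$-Additive Approximation

Throughout, $k\ge2$ and $\delta\in(0,1/2)$ are fixed and $n\to\infty$. All sampled strata satisfy $\delta n\le\ell\le(1-\delta)n$, and budgets are at most polynomial in $n$.

### 4.1 The $k$-Additive Optimization Problem

Let $\Omega$ be $\mathcal P(N)$ or a stratum, with the uniform distribution. Let $U\subseteq L^2(\Omega)$ consist of the restrictions of $k$-additive games. Its dimension is $Q=\sum_{j\le k}\binom nj$ on $\mathcal P(N)$ and $Q=\binom nk$ on a stratum.

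**Definition 4.1.** Draw $A_1,\dots,A_T$ independently from $\Omega$, where $T=Q+d$ and $d\ge0$. The *$k$-additive fit* is a minimizer of
$$\sum_{t=1}^T\big(\nu(A_t)-f(A_t)\big)^2\qquad\text{over } f\in U.$$
The minimum is denoted by $\mathrm{RSS}$. On a stratum, $\hat\beta_\ell$ denotes the slope of the fit.

On a stratum, this is the objective of Pelegrina et al. (2025) restricted to coalitions of one size, where their weights are constant. Repeated coalitions have exponentially small probability.

To estimate Shapley values, fix $m$ distinct sizes, for example $\ell_j=\lfloor jn/(m+1)\rfloor$. Let $a_1,\dots,a_m$ be the interpolation weights with
$$\sum_ja_jp(\ell_j)=\frac1{n-1}\sum_{\ell=1}^{n-1}p(\ell)$$
for all polynomials $p$ of degree less than $m$.

> **Algorithm 1: Stratified $k$-additive fit**
>
> 1. Evaluate $\nu(\emptyset)$ and $\nu(N)$.
> 2. For $j=1,\dots,m$, draw and evaluate $T_j$ coalitions from $\mathcal S_{\ell_j}$, and compute $\hat\beta_{\ell_j}$.
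> 3. Return $\hat\phi=\frac{\nu(N)-\nu(\emptyset)}n\mathbf 1+\sum_ja_j\hat\beta_{\ell_j}$.

The algorithm runs in polynomial time, and its output satisfies the efficiency axiom.

### 4.2 Conditioning from the Minimal Budget On

Let $z(A)\in\mathbb R^Q$ list the values at $A$ of an orthonormal basis of $U$. On $\mathcal P(N)$, one can take the monomials of degree at most $k$ in the $\pm1$ membership variables. Let $Z$ have rows $z(A_t)$, and put $G=Z^\top Z$. The spectrum of $G$ does not depend on the basis.

**Theorem 4.2.** *If $T=Q$, then for every $x\ge0$,*
$$\mathbb P\big(Q\,\lambda_{\min}(G)\le x^2\big)\longrightarrow1-e^{-x-x^2/2}.$$

**Theorem 4.3.** *Let $P$ be a deterministic orthogonal projection of $\mathbb R^Q$ with rank $b\to\infty$. For any $d\ge0$, the matrix $G$ is invertible with probability $1-o(1)$, and $\frac{d+1}{b}\operatorname{tr}(PG^{-1})$ is bounded in probability. If $d\to\infty$, then*
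$$\frac db\operatorname{tr}(PG^{-1})\longrightarrow1\quad\text{in probability.}$$

Both proofs follow the space of functions that vanish on the coalitions sampled so far. A function of degree $k$ is nearly Gaussian unless it correlates with one of $\exp(O(n^{k-1}))$ test functions. There are order $n^k$ samples, and they remove all these correlations long before the space is exhausted. Each subsequent row then looks Gaussian on what remains.

### 4.3 The Error Law

The fit is not unique on rare samples, so we condition on an event $\mathcal E$. This event depends only on the sampled coalitions and can be checked before any of them is evaluated.

**Theorem 4.4.** *Let $\Omega=\mathcal S_\ell$ and $d=T-Q\to\infty$. There is such an event $\mathcal E$, of probability $1-o(1)$, with the following properties. The $o(1)$ terms do not depend on the game.*

*(a) For every game, $\mathbb E[\hat\beta_\ell\mid\mathcal E]=\beta_\ell$ and*
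$$\frac1n\mathbb E\big[\|\hat\beta_\ell-\beta_\ell\|^2\mid\mathcal E\big]=(1+o(1))\,\frac{\sigma_{k,\ell}^2}{v_\ell\,(T-Q)} .$$

*(b) For every game, $\mathbb E[\mathrm{RSS}\mid\mathcal E]=(1+o(1))(T-Q)\,\sigma_{k,\ell}^2$.*

*(c) Suppose an estimator of $\beta_\ell$ uses the same coalitions and their values, and its MSE given $\mathcal E$ is at most $L\sigma_{k,\ell}^2/(v_\ell d)$ for every game. Then $L\ge1-o(1)$.*

*Without the assumption $d\to\infty$, fix $\varepsilon>0$. For large $n$, there is such an event of probability at least $1-\varepsilon$, given which $\hat\beta_\ell$ is unbiased and has MSE at most $C_\varepsilon\sigma_{k,\ell}^2/(d+1)$ for every game.*

Let $\phi^{(m)}$ be the output of Algorithm 1 with the true slopes in place of the estimated ones.

**Corollary 4.5.** *Fix $m$ and suppose that $T_j-Q\to\infty$ for all $j$. Conditionally on an event of probability $1-o(1)$ that does not depend on the game, the MSE of Algorithm 1 is*
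$$\frac1n\|\phi^{(m)}-\phi\|^2+(1+o(1))\sum_{j=1}^m\frac{a_j^2\,\sigma_{k,\ell_j}^2}{v_{\ell_j}(T_j-Q)} .$$
*If $\nu$ is $m$-additive, the first term is zero and $\hat\phi$ is conditionally unbiased.*

The first term depends on neither $k$ nor the budget. The order $m$ may be much larger than $k$.

## 5 Consequences

### 5.1 Impact of the Additivity Degree $k$

Fix a stratum and write $Q_k=\binom nk$. Assume $\sigma_{k,\ell}>0$, and let $\rho=1-\sigma_{k+1,\ell}^2/\sigma_{k,\ell}^2$ be the share of the residual that the next degree explains.

Take $T\sim\alpha Q_{k+1}$ with fixed $\alpha>1$. Since $Q_k=o(T)$, Theorem 4.4 gives
$$\frac{\text{MSE of degree }k+1}{\text{MSE of degree }k}=(1+o(1))\,(1-\rho)\frac{\alpha}{\alpha-1}.$$
For fixed $\rho\in(0,1)$, the two curves therefore cross at $T\sim Q_{k+1}/\rho$. A degree that explains half of the remaining residual pays off at twice its number of parameters.

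**Choice of $k$.** By parts (a) and (b), the statistic
$$\frac{\mathrm{RSS}_k}{v_\ell\,(T-Q_k)^2}$$
has conditional expectation $1+o(1)$ times the MSE of degree $k$. It can be computed for all degrees from one sample, and it gives a quantitative replacement for the elbow heuristic. It is asymptotically the criterion that Breiman and Freedman (1983) studied for Gaussian covariates with independent noise.

### 5.2 Comparison with Existing Guarantees

Consider $m$-additive games with fixed $m$, and use the equally spaced sizes above. By Corollary 4.5, $mQ+O(n/\varepsilon)$ evaluations give a conditional expected value of $\|\hat\phi-\phi\|^2$ of at most $\varepsilon\max_j\sigma_{k,\ell_j}^2$. The cost of accuracy is added to the number of parameters, whereas the bound $O(Q\log Q+Q/\varepsilon)$ multiplies the two. That bound covers all games and the entire surrogate, and it measures the residual with the Shapley kernel.

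For $m>2k$, exact computation is impossible with $O(Q)$ evaluations, since it requires order $n^{\lceil m/2\rceil}$ of them (Uribarri and Matakos 2026).

## 6 Conclusion

The $k$-additive fit obeys the laws of Gaussian regression from the first budget at which it is determined. On a stratum, its error is governed by two numbers: the distance of the game from $k$-additivity, and the number of samples in excess of the number of parameters.

**Limitations and future work.** The results are asymptotic for fixed $k$, and we give no experiments. They do not cover the sampler of Pelegrina et al. (2025), which fits one surrogate across all sizes, including those near $0$ and $n$. For games that are not $m$-additive, Algorithm 1 has the quadrature error shown in Corollary 4.5. The lower bound concerns random coalitions and does not apply to designed ones. Finally, we determine only the expectation of the statistic in Section 5.1. Its concentration would require assumptions on the game.

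## A Theoretical Analysis

Constants $c,C>0$ depend only on $k$ and $\delta$, unless a subscript indicates otherwise. We identify a coalition with its indicator vector $x$, and a function $f\in U$ with its coefficient vector, so that $f(A)=\langle f,z(A)\rangle$. We have $\mathbb E zz^\top=I$ and, by symmetry, $\|z(A)\|^2=Q$. For matrices, $\|\cdot\|$ is the operator norm.

We use the following known facts.

- **(F1) Decomposition** (see Filmus and Mossel 2019). The space $L^2(\mathcal S_\ell)$ is the orthogonal sum of pairwise non-isomorphic irreducible representations $H_j$, $0\le j\le\min(\ell,n-\ell)$, of the permutations of $N$. Each element of $H_j$ is the restriction of a unique polynomial in the span of the products $\prod_{i\le j}(x_{a_i}-x_{b_i})$ with distinct indices. We have $\dim H_j=\binom nj-\binom n{j-1}$ and $U=\bigoplus_{j\le k}H_j$. On $\mathcal P(N)$, we write $H_j$ for the span of the $\pm1$ monomials of degree $j$.

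- **(F2) Hypercontractivity** (O'Donnell 2014; Lee and Yau 1998; Filmus et al. 2018). Polynomials of degree at most $2k$ satisfy $\|f\|_{L^p}\le C_p\|f\|_{L^2}$. This holds on $\Omega$, for independent Bernoulli variables with means in $[\delta,1-\delta]$, and for Gaussian variables. By Minkowski's inequality, it also holds on the product of $\Omega$ with a Gaussian space.

- **(F3) Homogeneous sums** (Nualart and Peccati 2005; Nourdin, Peccati, and Reinert 2010). Let the $\xi_i$ be independent, centered, of variance one, and bounded by $C$. Let $F=\sum_{|S|=k}c_S\prod_{i\in S}\xi_i$, with coefficient vector $\mathbf c$ of norm at most $C$. For $0<j<k$, let $M_j(\mathbf c)$ have rows indexed by $j$-sets $S$ and columns by $(k-j)$-sets $S'$. Its entry is $c_{S\cup S'}$ for disjoint sets and zero otherwise. If all $\|M_j(\mathbf c)\|\le\eta$, then $|\mathbb EF^4-3\|\mathbf c\|^4|\le C\eta$. Moreover, the Lévy distance from $F$ to $\mathcal N(0,\|\mathbf c\|^2)$ tends to zero with $\eta$. (In the language of those papers, the influences are $O(\eta^2)$ and the contractions have norm $O(\eta)$.)

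- **(F4) Matrix inequalities** (see Vershynin 2012). For $0<\eta<1$, we have $\mathbb P(\|G/T-I\|>\eta)\le2Qe^{-c\eta^2T/Q}$. If $X$ has at most $T$ columns and at most $T$ i.i.d. rows $X_t$ with second moment matrix $\Sigma$, then Rudelson's inequality gives
$$\mathbb E\|X\|^2\le CT\|\Sigma\|+C\log T\cdot\mathbb E\max_t\|X_t\|^2 .$$

**Proof of Lemma 3.1.** Testing the additive approximation against $x_i-x_j$ gives
$$\beta_{\ell,i}-\beta_{\ell,j}=\mathbb E[\nu(B\cup\{i\})-\nu(B\cup\{j\})],$$
where $B$ is a uniform $(\ell-1)$-subset of $N\setminus\{i,j\}$. Hence, for $\emptyset\ne S\ne N$,
$$\beta_\ell(u_S)=\frac{\binom{\ell-1}{|S|-1}}{\binom{n-2}{|S|-1}}\Big(\mathbf 1_S-\frac{|S|}n\mathbf 1\Big).$$
The scalar factor has degree $|S|-1$ in $\ell$, and its average over $\ell$ is $1/|S|$. The slopes of $u_\emptyset$ and $u_N$ vanish. Both claims follow by linearity. ∎

### A.1 Nearly Gaussian Functions

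It will be useful to append independent standard Gaussian coordinates $\gamma$ to each row. Let $y=(z,\gamma)\in\mathbb R^D$ with $Q\le D\le n^{k+1}$. The case $D=Q$ is the original design.

Write $f\in U$ as $f_<+f_k$, where $f_k\in H_k$ and $f_<\in\bigoplus_{j<k}H_j$. Put $\pi=1/2$ on $\mathcal P(N)$ and $\pi=\ell/n$ on $\mathcal S_\ell$, and let $\xi_i=(x_i-\pi)/\sqrt{\pi(1-\pi)}$. Then $f_k$ is a homogeneous multilinear form in $\xi$. On a stratum, this holds because $x_a-x_b$ is a multiple of $\xi_a-\xi_b$. Let $\mathbf c$ be its coefficient vector. For $w=(f,h)\in\mathbb R^D$, define the seminorm
$$|w|_*=\max\Big\{\|f_<\|,\ \max_{0<j<k}\|M_j(\mathbf c)\|\Big\}.$$

**Lemma A.1.**

1. *There is a set $\mathcal F\subseteq\mathbb R^D$ of at most $e^{Cn^{k-1}}$ vectors, each of norm at most $C$, such that $|w|_*\le2\max_{g\in\mathcal F}|\langle w,g\rangle|$ for all $w$.*
2. *If $\|w\|\le2$, then $\big|\mathbb E\langle w,y\rangle^4-3\|w\|^4\big|\le C(|w|_*+n^{-1/4})$.*
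3. *If $\|w\|=1$ and $|w|_*\to0$, then $\langle w,y\rangle$ converges in law to $\mathcal N(0,1)$.*

**Proof.** On a stratum, we couple with independent coordinates, following Filmus and Mossel (2019). Draw $x'$ with independent Bernoulli$(\pi)$ entries. Obtain $x$ by adding or deleting uniformly chosen players until the size is $\ell$. Then $x$ is uniform on $\mathcal S_\ell$ and $\mathbb P(x_i\ne x_i')\le n^{-1/2}$.

The quadratic forms $\mathbb E(f_k(x)-f_k(x'))^2$ and $\mathbb Ef_k(x')^2=\|\mathbf c\|^2$ on $H_k$ are permutation invariant. By irreducibility, they are proportional. On a product of $k$ differences, the first is $O(n^{-1/2})$ and the second is $(2\pi(1-\pi))^k$. Therefore
$$\|f_k(x)-f_k(x')\|_{L^2}\le Cn^{-1/4}\|\mathbf c\|,\qquad\|\mathbf c\|=(1+O(n^{-1/4}))\|f_k\|.$$
On $\mathcal P(N)$, the same holds with $x=x'$.

For part 1, take $1/4$-nets of the unit spheres in $\bigoplus_{j<k}H_j$ and in the domain and target of each $M_j$. All these spaces have dimension $O(n^{k-1})$. Up to a factor 2, the seminorm is the maximum of the functionals $|\langle f,e\rangle|$ and $|e^\top M_j(\mathbf c)e'|$ over net points. These functionals have bounded norm, since $\|M_j(\mathbf c)\|_F\le C\|\mathbf c\|$.

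For parts 2 and 3, the variable $\langle w,y\rangle$ is within $|w|_*+Cn^{-1/4}$ in $L^2$ of $f_k(x')+\langle h,\gamma\rangle$. Both variables have bounded sixth moments by (F2). Their second and fourth moments therefore differ by $O(|w|_*+n^{-1/4})$. Now apply (F3) to $f_k(x')$, and note that $\langle h,\gamma\rangle$ is an independent Gaussian. ∎

Call a subspace of $\mathbb R^D$ *$\eta$-generic* if it has an orthonormal basis whose vectors satisfy $|w|_*\le\eta$. Put $s_1=\lceil n^{k-1/2}\rceil$.

**Lemma A.2.**

1. *If $\Pi$ projects onto an $\eta$-generic subspace of dimension $s$, then*
$$\big\|\,\|\Pi y\|^2/s-1\big\|_{L^p}\le C_p\big(s^{-1}+\eta+n^{-1/4}\big)^{1/2}.$$
2. *For large $n$, every subspace of dimension $s\ge s_1$ is $n^{-1/5}$-generic.*

**Proof.** Let $X_a=\langle w_a,y\rangle$ for the given basis. For $a\ne b$, use the identity
$$12X_a^2X_b^2=(X_a+X_b)^4+(X_a-X_b)^4-2X_a^4-2X_b^4 .$$
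Lemma A.1 then gives $\mathbb EX_a^2X_b^2=1+O(\eta+n^{-1/4})$. Since also $\mathbb EX_a^4\le C$, part 1 holds for $p=2$. Fact (F2) extends it to all $p$.

For part 2, choose a uniformly random orthonormal basis. For each basis vector $w$ and each $g\in\mathcal F$, concentration on the sphere gives
$$\mathbb P(|\langle w,g\rangle|>n^{-1/5}/2)\le2e^{-csn^{-2/5}}\le 2e^{-cn^{k-9/10}}.$$
A union bound over $w$ and $g$ completes the proof. ∎

### A.2 The Kernel of the Sample

Reveal independent copies of $y$ one at a time. Let $K_r$ be the orthogonal complement of the first $D-r$ rows, and let $\Pi_r$ be its projection. *Step $r$* reveals the next row $y$ and passes from $K_r$ to $K_{r-1}$. Put $q_r=\|\Pi_ry\|^2/r$.

Fix a vector $g$, and let $v\in K_r$ be a unit vector along $\Pi_rg$, chosen arbitrarily if $\Pi_rg=0$. Whenever $q_r>0$,
$$\|\Pi_{r-1}g\|^2=\|\Pi_rg\|^2\Big(1-\frac{\langle v,y\rangle^2}{r\,q_r}\Big).\tag{1}$$
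The next proof uses this contraction in the manner of the randomized Kaczmarz method (Strohmer and Vershynin 2009).

**Lemma A.3.** *There is $c_0\in(0,1/5]$ such that, with probability $1-o(1)$, every unit vector $w\in K_{s_1}$ satisfies $|w|_*\le n^{-c_0}$.*

**Proof.** Apply Lemma A.2 and Markov's inequality with a large fixed $p$ to the steps $r>s_1$ in turn. With probability $1-o(1)$, all these steps have $\dim K_r=r$ and $|q_r-1|\le1/2$.

Fix $g\in\mathcal F$, and call step $r$ successful if $\langle v,y\rangle^2\ge1/2$. By (F2) and the Paley–Zygmund inequality, this has conditional probability at least $c$.

Consider the ranges $(2^is_1,2^{i+1}s_1]$, $i\ge0$, contained in $(s_1,D]$. There are at least $\frac12\log_2n-C$ and at most $C\log n$ of them. By Azuma's inequality, each range contains a fraction $c/2$ of successful steps, except with probability $e^{-c's_1}$. Since $s_1/n^{k-1}\to\infty$, this holds for all ranges and all $g\in\mathcal F$ with probability $1-o(1)$.

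On both events, (1) shows that a successful step multiplies $\|\Pi_rg\|^2$ by at most $1-1/(3r)$. Each range therefore shrinks it by a constant factor, and $\|\Pi_{s_1}g\|\le Cn^{-c''}$. For a unit vector $w\in K_{s_1}$, we have $|\langle w,g\rangle|\le\|\Pi_{s_1}g\|$. Lemma A.1 gives the claim. ∎

Let $\mathcal R_s$ be the event that both of the following hold:

- For all $r\ge s$, the space $K_r$ has dimension $r$ and is $n^{-c_0}$-generic.
- For all $r>s$, we have $|q_r-1|\le1/2$.

This event is determined by the first $D-s$ rows. Put $\epsilon_r=r^{-1/2}+n^{-c_0/2}$. On $\mathcal R_r$, the conditional $L^p$ norm of $q_r-1$ is at most $C_p\epsilon_r$.

On the event of Lemma A.3, the first failure of these conditions can only be a step with $|q_r-1|>1/2$. Taking $p\ge4$ large enough gives
$$\mathbb P(\mathcal R_s^c)\le o(1)+C\sum_{r=s+1}^D\epsilon_r^p\le C/s+o(1).\tag{2}$$

For fixed $s$, on $\mathcal R_s$, let the columns of $B_s$ be an orthonormal basis of $K_s$ chosen from the first $D-s$ rows. Every unit vector of $K_s$ has $|w|_*\le\sqrt s\,n^{-c_0}$. Lemma A.1 and the Cramér–Wold device give, for a fresh row $y$,
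$$B_s^\top y\ \Rightarrow\ \mathcal N(0,I_s),\quad\text{uniformly over all histories in }\mathcal R_s.\tag{3}$$

The *dual vectors* of linearly independent rows $y_i$ are the vectors $R_i$ in their span with $\langle y_j,R_i\rangle=\mathbf 1\{i=j\}$.

**Lemma A.4.** *Fix a sufficiently large $s$.*

1. *Uniformly over deterministic unit vectors $g$,*
$$\mathbb E\Big[\Big(\frac Ds\|\Pi_sg\|^2-1\Big)^2;\mathcal R_s\Big]\le Cs^{-1/2}+o(1).$$
2. *Each dual vector of the first $D-s$ rows satisfies $\mathbb E[\|R_i\|^4;\mathcal R_s]\le C/s^2$.*

**Proof.** Let $v$ be any unit vector determined before step $r$. Set $\zeta_r=\langle v,y\rangle^2/q_r$ if $\mathcal R_r$ holds and $|q_r-1|\le1/2$. Set $\zeta_r=1$ otherwise. On $\mathcal R_r$,
$$|\zeta_r-\langle v,y\rangle^2|\le2|q_r-1|\,(1+\langle v,y\rangle^2).$$
Conditionally on the past, we therefore have $\mathbb E\zeta_r=1+O(\epsilon_r)$ and $\mathbb E\zeta_r^2\le C$. Note also that
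$$\sum_{r=s+1}^D\epsilon_r/r\le2s^{-1/2}+o(1).$$

For part 1, choose $v$ as in (1). On $\mathcal R_s$, the quantity $\frac Ds\|\Pi_sg\|^2$ equals
$$Y=\prod_{r=s+1}^D\Big(1+\frac{1-\zeta_r}{r-1}\Big).$$
The factors are nonnegative, because $v\in K_r$ implies $\zeta_r\le r$. Their conditional first and second moments are $1+O(\epsilon_r/r)$. Hence $\mathbb EY$ and $\mathbb EY^2$ are both $1+O(s^{-1/2})+o(1)$, which proves part 1.

For part 2, adding a row $y$ at step $r$ creates the dual vector $R=\Pi_ry/\|\Pi_ry\|^2$. It replaces each old $R_i$ by $R_i-\langle y,R_i\rangle R$, and $R$ is orthogonal to the old $R_i$.

On $\mathcal R_s$, a dual vector created at step $r_0$ thus starts with squared norm at most $2/r_0$. Each later step multiplies its squared norm by $1+\zeta_r/r$, where now $v=R_i/\|R_i\|$. Consequently,
$$\mathbb E[\|R_i\|^4;\mathcal R_s]\le\frac4{r_0^2}\prod_{s<r<r_0}\exp\Big(\frac2r+\frac{C\epsilon_r}r\Big)\le\frac C{s^2}.\qquad∎$$

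### A.3 Conditioning

**Proof of Theorem 4.2.** Take $D=Q$ and fix a large $s$. Let $Z'$ consist of the last $s$ rows of $Z$. On $\mathcal R_s$, put $W=Z'B_s$. By (3), $W$ converges in law to an $s\times s$ standard Gaussian matrix. The matrix $Z$ is invertible whenever $W$ is. Since $s$ is arbitrary, (2) shows that $Z$ is invertible with probability $1-o(1)$.

Let $R_1,\dots,R_Q$ be the columns of $Z^{-1}$, so that $G^{-1}=\sum_iR_iR_i^\top$. The last $s$ of them are the columns of $B_sW^{-1}$. The others are
$$R_i=R_i'-B_sW^{-1}Z'R_i',$$
where the $R_i'$ are the dual vectors of the first $Q-s$ rows.

Given those rows, (F2) yields $\mathbb E\|Z'R_i'\|^4\le Cs^2\|R_i'\|^4$. Moreover, $\|W^{-1}\|$ is bounded in probability on $\mathcal R_s$. Lemma A.4 now shows that
$$\Theta=\frac1Q\sum_{i=1}^Q\|R_i\|^4$$
is bounded in probability on $\mathcal R_s$. By (2), it is bounded in probability without this restriction.

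We finish with the subsampling argument of Tao and Vu (2010). Given the unordered sample, the last $s$ rows form a uniform subset. Whenever $Z$ is invertible, it follows that
$$\mathbb E\Big[\Big\|\frac1s\sum_{i>Q-s}R_iR_i^\top-\frac1QG^{-1}\Big\|_F^2\ \Big|\ \text{unordered sample}\Big]\le\frac\Theta s .$$
On $\mathcal R_s$, the two matrices have operator norms $\|W^{-1}\|^2/s$ and $1/(Q\lambda_{\min}(G))$. Their difference thus tends to zero in probability when first $n\to\infty$ and then $s\to\infty$.

For a standard Gaussian $s\times s$ matrix $W$, Edelman (1988) proved that $\mathbb P(s\|W^{-1}\|^{-2}\le x^2)\to1-e^{-x-x^2/2}$ as $s\to\infty$. The theorem follows. ∎

**Proof of Theorem 4.3.** Invertibility follows from Theorem 4.2. For $T>n^{k+1/2}$, the remaining claims follow from (F4). Assume therefore that $T\le n^{k+1/2}$.

Append $d+1$ Gaussian coordinates, so that $D=T+1$. The $T$ rows form a matrix $[Z\ \ \Gamma]$ with kernel $K_1$. When $G$ is invertible, this kernel is almost surely a line. Let $u$ be a unit vector spanning it.

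*Step 1: the kernel vector is evenly spread.* We claim that every deterministic orthogonal projection $P'$ of $\mathbb R^D$ with rank $b'\to\infty$ satisfies
$$\frac D{b'}\|P'u\|^2\to1\quad\text{in probability.}\tag{4}$$

Fix a large $s$, and put $J=\frac D{b'}B_s^\top P'B_s$. For an orthonormal basis $(e_a)$ of the range of $P'$,
$$\frac{\operatorname{tr}J}s=\frac1{b'}\sum_a\frac Ds\|\Pi_se_a\|^2,\qquad\frac{\|J\|_F^2}{s^2}=\frac1{b'^2}\sum_{a,a'}\Big(\frac Ds\langle e_a,\Pi_se_{a'}\rangle\Big)^2 .$$
Apply Lemma A.4 to the vectors $e_a$ and $(e_a\pm e_{a'})/\sqrt2$. Since $b'\to\infty$, polarization gives
$$\mathbb E\Big[\Big(\frac{\operatorname{tr}J}s-1\Big)^2+\frac{\|J\|_F^2}{s^2};\mathcal R_s\Big]\le Cs^{-1/2}+o(1).$$

Write $u=B_sv$, so that the left side of (4) is $v^\top Jv$. The vector $v$ is the null vector of the last $s-1$ rows in the basis $B_s$. Give it a random sign. By (3), its conditional law tends to the uniform law on the sphere.

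For uniform $v$, the form $v^\top Jv$ has mean $\operatorname{tr}J/s$ and variance at most $2\|J\|_F^2/s^2$. The forms with $\|J\|_F\le s$ are equicontinuous in $v$. Letting $n\to\infty$ and then $s\to\infty$, with (2), proves (4).

*Step 2: the kernel vector reveals $G^{-1}$.* Condition on $Z$ with $G$ invertible. Rescale $u$ to $(f,h)$ with $\|h\|=1$, so that $Zf+\Gamma h=0$.

The vector $h$ can be chosen as a function of the component of $\Gamma$ orthogonal to the column space of $Z$. That component is independent of $Z^\top\Gamma$. Hence, given $Z$,
$$f=-G^{-1}Z^\top\Gamma h\sim\mathcal N(0,G^{-1}),\qquad\mathbb E[\|Pf\|^2\mid Z]=\operatorname{tr}(PG^{-1}).$$
By (F2) and Paley–Zygmund, every polynomial $X$ of degree at most two in $f$ satisfies
$$\mathbb P\big(|X|\ge\tfrac12|\mathbb E[X\mid Z]|\ \big|\ Z\big)\ge c.\tag{5}$$

Suppose $d\to\infty$. Apply (4) to $P$, extended by zero, and to the projection onto the $d+1$ appended coordinates. Taking the ratio gives $\frac{d+1}b\|Pf\|^2\to1$ in probability. Applying (5) to $X=\frac{d+1}b\|Pf\|^2-1$ proves the stated limit.

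Suppose $d=0$. Apply (4) to $P$ and to the projection onto the first $Q$ coordinates. This gives $\frac Qb\|Pf\|^2/\|f\|^2\to1$ in probability. Since $\operatorname{tr}G^{-1}\le Q\sqrt\Theta$, the ratio $\|f\|^2/Q$ is bounded in probability. So is $\|Pf\|^2/b$, and by (5) so is $\operatorname{tr}(PG^{-1})/b$.

Adding rows only decreases this trace, which covers bounded $d$. An arbitrary sequence of values of $d$ reduces to the two cases by passing to subsequences. ∎

### A.4 The Error on an Arbitrary Game

From now on, $\Omega=\mathcal S_\ell$. Let $\kappa_j(A,B)$ be the reproducing kernel of $H_j$ divided by $\dim H_j$. Then $\kappa_j(A,A)=1$, $|\kappa_j|\le1$, and
$$\mathbb E_A\,\kappa_j(A,B)\kappa_j(A,B')=\kappa_j(B,B')/\dim H_j.\tag{6}$$

Let $g$ have components $g_j\in H_j$, and let $\tau$ be a uniform permutation of the players. The average of the rank-one operators associated with $g\circ\tau$ is self-adjoint and commutes with permutations. By (F1) and Schur's lemma, it is a scalar on each $H_j$. Taking traces gives
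$$\mathbb E_\tau\,g(\tau A)g(\tau B)=\sum_j\|g_j\|^2\kappa_j(A,B).\tag{7}$$

**Lemma A.5.** *Let $T\le n^{k+1/2}$, and put $\Delta_j=(\kappa_j(A_t,A_{t'}))_{t,t'\le T}-I$. Then $\max_{j>k}\mathbb E\|\Delta_j\|=o(1)$.*

**Proof.** Apply (7) to a product of $j$ differences, and condition on its value at $\tau A$ being nonzero. This yields
$$\kappa_j(A,B)=\mathbb E\prod_{i=1}^j\big(\mathbf 1_B(a_i)-\mathbf 1_B(b_i)\big),$$
where the $a_i$ are drawn without replacement from $A$, and the $b_i$ from $N\setminus A$.

Call $(A,B)$ typical if $|A\cap B|$ is within $n^{2/3}$ of $\ell^2/n$. By Hoeffding's inequality, a random pair is atypical with probability at most $2e^{-cn^{1/3}}$.

For a typical pair and $i\le\sqrt n$, condition on the earlier draws. The two indicators in factor $i$ are then independent, with means $\ell/n+O(n^{-1/3})$. If $j\le\sqrt n$, the last factor has conditional mean $O(n^{-1/3})$. If $j>\sqrt n$, one of the first $\lfloor\sqrt n\rfloor$ factors vanishes except with probability $e^{-c\sqrt n}$. In both cases, $|\kappa_j(A,B)|\le Cn^{-1/3}$.

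By (F1), $\dim H_j\ge cn^{k+1}$ for all $j>k$, so $T/\dim H_j\le Cn^{-1/2}$. Given $A_t$, the variables $\kappa_j(A_t,A_{t'})^2$, $t'\ne t$, are independent with mean $1/\dim H_j$. Apply Bernstein's inequality to the typical pairs and bound the others trivially. This gives
$$\mathbb E\max_t\sum_{t'\ne t}\kappa_j(A_t,A_{t'})^2\le Cn^{-1/2}.$$

For a uniform random subset $V$ of the sample indices, $\Delta_j$ is four times the expectation of its block $V\times V^c$, padded with zeros. Given $V$ and the coalitions indexed by $V^c$, this block has i.i.d. rows. By (6), their second moment matrix has norm at most $(1+\|\Delta_j\|)/\dim H_j$. Jensen's inequality and (F4) imply
$$\mathbb E\|\Delta_j\|^2\le Cn^{-1/2}\big(1+\mathbb E\|\Delta_j\|+\log n\big),$$
which proves the lemma. ∎

**Proof of Theorem 4.4.** Write $\nu=\nu_U+g$ with $\nu_U\in U$ and $g\perp U$. Put $\sigma=\|g\|=\sigma_{k,\ell}$ and $\mathbf g=(g(A_t))_{t\le T}$. Let $P$ be the projection onto $H_1$, which has rank $b=n-1$.

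When $G$ is invertible, the fit differs from $\nu_U$ by $\theta=G^{-1}Z^\top\mathbf g$, and
$$v_\ell\|\hat\beta_\ell-\beta_\ell\|^2=\|P\theta\|^2 .$$

*Unbiasedness.* Every event $\mathcal E$ below implies invertibility and is invariant under relabeling the players. The linear map $g\mapsto\mathbb E[P\theta;\mathcal E]$ from $\bigoplus_{j>k}H_j$ to $H_1$ therefore commutes with permutations. It vanishes by Schur's lemma.

*Budgets $T\le n^{k+1/2}$.* Let $\mathcal E$ be the event that $G$ is invertible and $|\frac db\operatorname{tr}(PG^{-1})-1|\le\varepsilon_n$. By Theorem 4.3, it has probability $1-o(1)$ if $\varepsilon_n\to0$ slowly enough.

We have $\|P\theta\|^2=\mathbf g^\top M\mathbf g$, where $M=ZG^{-1}PG^{-1}Z^\top$. This matrix is positive semidefinite, is unchanged by relabeling, and has trace $\operatorname{tr}(PG^{-1})$. Averaging over relabelings with (7) gives
$$\mathbb E[\mathbf g^\top M\mathbf g;\mathcal E]=\sigma^2\,\mathbb E[\operatorname{tr}M;\mathcal E]+\sum_{j>k}\|g_j\|^2\,\mathbb E[\operatorname{tr}(M\Delta_j);\mathcal E].\tag{8}$$
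Since $|\operatorname{tr}(M\Delta_j)|\le\|\Delta_j\|\operatorname{tr}M$, Lemma A.5 shows that (8) equals $(1+o(1))b\sigma^2/d$. This proves (a).

Part (b) follows from (8) with $M=I-ZG^{-1}Z^\top$, which has trace $d$. For the last statement of the theorem, use instead the event that $G$ is invertible and $\operatorname{tr}(PG^{-1})\le C_\varepsilon b/(d+1)$.

*Budgets $T>n^{k+1/2}$.* Here $d\sim T$. Take $\mathcal E=\{\lambda_{\min}(G)\ge T/2\}$, and set $\theta=0$ outside $\mathcal E$. Since $\mathbb E\,g(A)z(A)=0$, $\|z\|^2=Q$, and $\|Pz\|^2=b$, we have
$$\mathbb E\|Z^\top\mathbf g\|^2=TQ\sigma^2,\qquad\mathbb E\|\theta\|^2\le\frac{4Q\sigma^2}T,\qquad\mathbb E\Big\|\frac{PZ^\top\mathbf g}T\Big\|^2=\frac{b\sigma^2}T.$$
For (a), it thus suffices to show that $X=P(\theta-Z^\top\mathbf g/T)$ satisfies $\mathbb E\|X\|^2=o(b\sigma^2/T)$.

Define $G^-$, $\theta^-$, and $X^-$ by the same formulas with the last sample omitted, keeping the number $T$ unchanged. As $\mathbb EX=0$, the Efron–Stein inequality gives $\mathbb E\|X\|^2\le T\,\mathbb E\|X-X^-\|^2$.

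Let $\mathcal G=\{\|G^-/T-I\|\le n^{-1/5}\}$. By (F4), its complement has probability smaller than any power of $1/n$. We always have $\|X\|^2+\|X^-\|^2\le CQ\|\mathbf g\|^2/T$. Symmetry gives $\mathbb E[g(A_t)^2;\mathcal G^c]=\sigma^2\mathbb P(\mathcal G^c)$, so the contribution of $\mathcal G^c$ is negligible.

On $\mathcal G$, put $\Lambda=T(G^-)^{-1}$, $z=z(A_T)$, and $\chi=z^\top(G^-)^{-1}z\le2Q/T$. The Sherman–Morrison formula yields
$$T(1+\chi)(X-X^-)=g(A_T)\,P(\Lambda-I)z-\chi\,g(A_T)\,Pz-\langle z,\theta^-\rangle P\Lambda z .$$
We bound the second moments of the three terms on $\mathcal G$.

- By symmetry, $\mathbb E[\|P(\Lambda-I)z(A)\|^2;\mathcal G]$ does not depend on $A$. It therefore equals $\mathbb E[\|P(\Lambda-I)\|_F^2;\mathcal G]=o(b)$. The first term contributes $o(b\sigma^2)$.
- The second term contributes at most $(2Q/T)^2b\sigma^2$.
- By (F2), the third term contributes at most $Cb\,\mathbb E\|\theta^-\|^2\le Cb\sigma^2Q/T$.

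All three are $o(b\sigma^2)$, which proves (a).

On $\mathcal E$, we have $0\le\|\mathbf g\|^2-\mathrm{RSS}\le2\|Z^\top\mathbf g\|^2/T$. The right side has expectation $2Q\sigma^2$, while $\mathbb E[\|\mathbf g\|^2\mid\mathcal E]=T\sigma^2$ by symmetry. This proves (b).

*Lower bound.* Draw a random game $\nu=f+e$ on the stratum. Here $f\sim\mathcal N(0,\omega I)$ lies in $U$, and the values $e(A)$ are independent standard Gaussians. Then $\mathbb E\sigma_{k,\ell}^2\le1$, and the $H_1$ component of $e$ has expected squared norm $b/|\mathcal S_\ell|$.

Let $\mathcal D$ be the event that the sampled coalitions are distinct. On $\mathcal D$, the posterior covariance of $f$ is $(G+\omega^{-1}I)^{-1}$. Regard the estimator in (c) as an estimator of $Pf$. Its risk is at least the Bayes risk, so the triangle inequality gives
$$\sqrt{\frac{Ln}d}+\sqrt{\frac b{|\mathcal S_\ell|}}\ \ge\ \Big(\mathbb E\big[\mathbf 1_{\mathcal D}\operatorname{tr}\big(P(G+\omega^{-1}I)^{-1}\big)\mid\mathcal E\big]\Big)^{1/2}.$$
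Let $\omega\to\infty$. By monotone convergence and Theorem 4.3, the right side becomes at least $(1-o(1))\sqrt{b/d}$. Since $|\mathcal S_\ell|$ is exponential in $n$ and $d$ is polynomial, we obtain $L\ge1-o(1)$. ∎

**Proof of Corollary 4.5.** Condition on the events of Theorem 4.4 in all $m$ strata. The errors $\hat\beta_{\ell_j}-\beta_{\ell_j}$ remain independent and have mean zero. Expanding
$$\hat\phi-\phi=(\phi^{(m)}-\phi)+\sum_ja_j(\hat\beta_{\ell_j}-\beta_{\ell_j})$$
and applying part (a) gives the formula. If $\nu$ is $m$-additive, then $\phi^{(m)}=\phi$ by Lemma 3.1 and the choice of the weights $a_j$. ∎
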